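# The Best Attainable Rate of Newton–Steffensen Sequences for Perturbed Subanalytic Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Newton–Steffensen method for $0\in F(x)+H(x)+G(x)$ in $\mathbb R^n$. Here $F$ is locally Lipschitz and subanalytic, $H$ has $\gamma$–Hölder divided differences, and the partial linearizations at a possibly nonisolated solution have pseudo–Lipschitz inverses. Convergence theorems in this setting assert that some sequence of iterates converges superlinearly. We show that in general no such sequence can be found. Let $n\ge3$, and take any deterministic strategy that knows $F$ and $G$ and evaluates the remaining data at points of its choice. There is a problem on which, from starting points arbitrarily near a solution, every iterate found with $N$ evaluations is at distance at least $c\,(N\log^2N)^{-(1+\gamma)/(n-2)}$ from the solution set, although two suitable steps would solve the problem. The exponent is exact: a strategy depending only on $F$ and $G$ attains the local rate $O(N^{-(1+\gamma)/(n-2)})$. If the nodes of the divided differences are given by strict contractions, the best attainable rate is geometric.

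**AMS (MOS) Subject Classification Codes:** 65K15, 65H10, 49M15, 49J53, 65Y20, 14P15

**Key Words:** variational inclusion, Aubin property, subanalytic function, Newton's method, Steffensen's method, selection of iterates, lower bound, Whitney stratification.

## 1. Introduction

Variational inclusions often have many solutions. For example, the system
$$f_1(x)\le0,\qquad f_2(x)=0,\tag{1.1}$$
with $f=(f_1,f_2):\mathbb R^n\to\mathbb R^p\times\mathbb R^q$, is the inclusion $0\in f(x)+\mathbb R^p_+\times\{0\}$. Its linearizations also have many solutions, so Newton's method needs a rule for choosing the next iterate. For smooth regular systems, Robinson [16] showed that the shortest step gives quadratic convergence.

We study this choice for the inclusion
$$0\in F(x)+H(x)+G(x).\tag{1.2}$$
Throughout, $\mathcal D$ is open in $\mathcal X=\mathbb R^n$, the map $F:\mathcal D\to\mathcal X$ is locally Lipschitz and subanalytic, $H:\mathcal D\to\mathcal X$ is continuous, and $G:\mathcal X\rightrightarrows\mathcal X$ has closed graph. Argyros and Hilout [2] proposed the method
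$$0\in F(x_k)+H(x_k)+\Big(\Delta F(x_k)+[g_1(x_k),g_2(x_k);H]\Big)(x_{k+1}-x_k)+G(x_{k+1}).\tag{1.3}$$
The matrix $\Delta F(x_k)$ belongs to the Clarke Jacobian $\partial^\circ F(x_k)$, and the divided difference satisfies $[x,y;H](x-y)=H(x)-H(y)$. A finite or infinite sequence satisfying (1.3), for some choice of the matrices $\Delta F(x_k)$, will be called a *Newton sequence*.

The conditions used in [2] at a solution $x^\star$ are the following.

**($\mathcal P0$)** The nodes $g_1,g_2:\mathcal D\to\mathcal D$ are $\alpha$–Lipschitz and fix $x^\star$.

**($\mathcal P1$)** There are $\nu>0$ and $\gamma\in(0,1]$ such that, on $\mathcal D$,
$$\|[x,y;H]-[x',y';H]\|\le\nu\,(\|x-x'\|^\gamma+\|y-y'\|^\gamma).$$

**($\mathcal P2$)** For every $A\in\partial^\circ F(x^\star)$, the map $(A(\cdot-x^\star)+H+G)^{-1}$ is pseudo–Lipschitz around $(-F(x^\star),x^\star)$ with modulus $M$.

**($\mathcal P3$)** $\|A-A'\|\le\sigma\|x-x'\|$ whenever $A\in\partial^\circ F(x)$ and $A'\in\partial^\circ F(x')$.

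They take $\alpha<1$ and let $\gamma$ be the semismoothness exponent of $F$ given by Bolte, Daniilidis and Lewis [3]. From each point near $x^\star$ they obtain a Newton sequence with
$$\|x_{k+1}-x^\star\|\le C\,\|x_k-x^\star\|^{1+\gamma}.\tag{1.4}$$
Each iterate comes from a set–valued fixed point theorem applied in a small ball about $x^\star$. Thus (1.4) is an existence statement, and its construction uses the unknown solution.

Condition ($\mathcal P3$), even in its center form $x'=x^\star$, makes $\partial^\circ F(x^\star)$ a singleton. The natural improvement is to remove it, and for existence this can be done. For $H=0$, Cabuzel and Piétrus [4] assume instead that $2MK<1$, where $K$ bounds the Clarke Jacobians. Cibulka, Dontchev and Geoffroy [6] obtain superlinearly convergent semismooth Newton sequences from metric regularity with no smallness condition; see also [1, 13].

Results about sequences that can be computed assume more. They use strong metric subregularity, which isolates the solution [7, 18], Kantorovich–type smallness conditions [8], or semismoothness that is uniform along the solution set [5].

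Here we determine what can be attained under ($\mathcal P0$)–($\mathcal P2$) alone. We allow every $\alpha$ and every $\gamma\in(0,1]$; note that the usual node $g_1(x)=x$ needs $\alpha\ge1$. A strategy knows $F$ and $G$, evaluates the other data anywhere, has unlimited memory, and may return to earlier iterates. For $n\ge3$, the distance to the solution set that it can guarantee for its best iterate after $N$ evaluations is as follows.

| Nodes | Lower bound (Theorem 5) | Upper bound (Theorem 9) |
|---|---|---|
| $\alpha\ge1$ | $c\,(N\log^2N)^{-(1+\gamma)/(n-2)}$ | $C\,N^{-(1+\gamma)/(n-2)}$ |
| $0<\alpha<1$ | $e^{-CN}$ | $C\,e^{-cN}$ |

In neither case can a rule for choosing the iterates guarantee superlinear convergence. The number $n-2$ has a geometric meaning. Around a singular set of $F$ of codimension two, Newton sequences can be trapped until a solution on that set is located. A kink along a hypersurface cannot trap them.

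Hiding information behind bump functions is a classical way to prove oracle lower bounds [15, 19], and geometric lower bounds for fixed points of contractions are known [12, 19]. The new ingredient in our lower bounds is Proposition 6, which turns the choice of Newton iterates for a regular problem into a global search. In the upper bound, the use of Whitney's condition (b) as uniform semismoothness along a stratum follows [5, 9].

Section 2 contains the definitions and the known results that we use. Section 3 proves the lower bounds, and Section 4 proves the matching upper bounds.

## 2. Background material

The norm is Euclidean and $\mathbb B_r(x)$ is the closed ball. We write
$$\Phi=F+H+G,\qquad\mathcal S=\Phi^{-1}(0),\qquad\operatorname{res}(x)=\operatorname{dist}(0,\Phi(x)),\qquad D(x)=[g_1(x),g_2(x);H].$$
Under ($\mathcal P1$), $H$ is differentiable and $\nabla H(x)=[x,x;H]$ is $\gamma$–Hölder. If ($\mathcal P0$) also holds, then $D(x)\to\nabla H(x^\star)$ as $x\to x^\star$.

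The set $\partial^\circ F(x)$ is the convex hull of the limits of $\nabla F(x_j)$ as $x_j\to x$. It is compact and depends upper semicontinuously on $x$.

**Definition 1.** A set–valued map $\Gamma$ is *pseudo–Lipschitz* around $(\bar y,\bar x)\in\operatorname{gph}\Gamma$ with modulus $M$ if, for some $a,b>0$,
$$\operatorname{dist}(x,\Gamma(y'))\le M\|y-y'\|\quad\text{for all }y,y'\in\mathbb B_b(\bar y),\ x\in\Gamma(y)\cap\mathbb B_a(\bar x).$$

We use the following form of the Lyusternik–Graves theorem [10, Section 5G].

**Lemma 2.** *Let $\operatorname{gph}Q$ be closed near $(x^\star,0)$, and let $Q^{-1}$ be pseudo–Lipschitz around $(0,x^\star)$ with modulus $M$. Given $0<\mu<1/M$ and $R>0$, there is $r>0$ with the following property. Suppose that $q$ is $\mu$–Lipschitz on $\mathbb B_R(x^\star)$, that $y\in Q(x)+q(x)$, and that $\|q(x^\star)\|$, $\|x-x^\star\|$ and $\|y\|$ are at most $r$. Then $0\in Q(z)+q(z)$ for some $z$ with*
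$$\|z-x\|\le\frac{M}{1-M\mu}\,\|y\|.$$

Indeed, let $z_0=x$ and let $z_{i+1}$ be a point of $Q^{-1}(-q(z_i))$ nearest to $z_i$. Then $\|z_{i+1}-z_i\|\le(M\mu)^iM\|y\|$, and $z$ is the limit.

A set is subanalytic if it is locally the projection of a bounded semianalytic set. On a ball whose closure lies in $\mathcal D$, the map $F$ is globally subanalytic. Globally subanalytic sets are stable under first–order definitions, and such sets and maps have the following properties [11].

**(S1)** A map on an open set is $C^1$ on a dense open globally subanalytic subset.

**(S2)** If $X\neq\emptyset$, then $\dim(\overline X\setminus X)<\dim X$. The set of points over which a coordinate projection of $X$ has infinite fibers is globally subanalytic, of dimension at most $\dim X-1$.

**(S3)** Every set has a finite partition into $C^1$ manifolds, called strata, compatible with finitely many given subsets and with two further properties. A stratum that meets the closure of another has smaller dimension. Moreover, Whitney's condition (b) holds: if points $a_j$ of a stratum $\Gamma'$ and points $b_j$ of another stratum $\Gamma$ tend to the same point of $\Gamma$, then the angle between $b_j-a_j$ and $T_{a_j}\Gamma'$ tends to zero.

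By [3], $F$ is semismooth. In particular,
$$F(x^\star)-F(x)-A(x^\star-x)=o(\|x-x^\star\|)\qquad(x\to x^\star,\ A\in\partial^\circ F(x)).\tag{2.1}$$

**Definition 3.** Fix $F$ and $G$. A *query* at $p\in\mathcal D$ returns $H(p)$, $g_1(p)$, $g_2(p)$ and $D(p)$. A *strategy* starts with the query $p_1=x_0$ and chooses each later query as an arbitrary function of $x_0$ and the previous answers. Its error after $N$ queries is
$$\varepsilon_N=\min\big\{\operatorname{dist}(x_k,\mathcal S):\ k\ge0,\ \ x_0,\dots,x_k\text{ is a Newton sequence contained in }\{p_1,\dots,p_N\}\big\}.$$

An ordinary implementation of (1.3) is the special case $p_{k+1}=x_k$. For it we have $\operatorname{dist}(x_k,\mathcal S)\ge\varepsilon_{k+1}$, so a lower bound for $\varepsilon_N$ applies to every iterate.

**Remark 4.** Countably many sequences of queries can be interleaved, as in Levin's universal search [14]. Give the $N$th query of the $l$th sequence the number $2^{l-1}(2N-1)$. This uses each positive integer once, and the number is less than $2^lN$.

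## 3. Lower bounds for method (1.3)

Our main result is the following.

**Theorem 5.** *Let $n\ge3$, $\gamma\in(0,1]$, $\alpha\in(0,1]$ and $\mathcal D=\mathcal X$. There are a piecewise linear map $F$, a map $G$ whose constant value is a convex polyhedral cone, an open cone $\Omega$ and a constant $\nu$ with the following property. For every strategy there are $H$, $g_1$, $g_2$ and a solution $x^\star\in\overline\Omega$ of (1.2) such that:*

1. *Conditions ($\mathcal P0$)–($\mathcal P2$) hold with the constants $\alpha$, $\gamma$, $\nu$ and $M=2$.*
2. *From every $x_0\in\mathcal X$ there is a Newton sequence that satisfies (1.4) and has $x_2=x^\star$.*
3. *For every $x_0\in\Omega$ with rational coordinates there is $c>0$ such that, for all $N\ge2$,*
$$\varepsilon_N\ge c\,(N\log^2N)^{-\frac{1+\gamma}{n-2}}\quad\text{if }\alpha=1,\qquad\qquad\varepsilon_N\ge c^{\,N}\quad\text{if }\alpha<1.\tag{3.1}$$

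The starting points in assertion 3 accumulate at $x^\star$. The problem for $\alpha=1$ also serves for every $\alpha>1$.

We first introduce the family of problems. Put $m=n-2$ and write $x=(u,t,v)\in\mathbb R^m\times\mathbb R\times\mathbb R$. Fix $\eta\in(0,1]$ and define
$$\varphi(t,v)=v+\operatorname{mid}\{-\eta t,\ (1+\eta)v,\ \eta t\},\qquad\Omega=\{x:\ 0<\eta|t|<(1+\eta)|v|\},\tag{3.2}$$
where mid denotes the median. For fixed $t\ne0$, the function $\varphi(t,\cdot)$ is a version of the familiar example on which Newton's method has a cycle of length two.

The function $\varphi$ vanishes exactly when $v=0$. Its linear pieces are $v\pm\eta t$ and $(2+\eta)v$. Hence every $(a,b)\in\partial^\circ\varphi(t,v)$ satisfies
$$|a|\le\eta,\qquad b\ge1,\qquad\varphi(t,v)=at+bv.\tag{3.3}$$
Near each point of $\Omega$, the function $\varphi$ coincides with one of the pieces $v\pm\eta t$.

Functions $h_1,h_2:\mathbb R^m\to[0,\infty)$ and $w:\mathbb R^m\to\mathbb R^m$ will be called *admissible* if:

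- **(A1)** $h_1$ and $h_2$ have $\gamma$–Hölder gradients, and at every point at least one of the two gradients is zero;
- **(A2)** $w$ is $\alpha$–Lipschitz, and some $u^\star$ satisfies $w(u^\star)=u^\star$ and $h_1(u^\star)=h_2(u^\star)=0$.

For such functions put $h=\min\{h_1,h_2\}$, $x^\star=(u^\star,0,0)$ and
$$\begin{gathered}F(x)=(-t,\,-t,\,\varphi(t,v),\,0),\qquad H(x)=(h_1(u),\,h_2(u),\,0,\,0),\\ G(x)=\mathbb R_+^2\times\{0\}\times\mathbb R^{n-3},\\ g_1(x)=(w(u),\alpha t,\alpha v),\qquad g_2(x)=(w(u),0,0).\end{gathered}\tag{3.4}$$
The last block of $F$ and $H$ has length $n-3$. Inclusion (1.2) becomes
$$h_1(u)\le t,\qquad h_2(u)\le t,\qquad\varphi(t,v)=0,$$
which is a system of the form (1.1). We use the divided difference $[x,y;H]=\int_0^1\nabla H(y+s(x-y))\,ds$.

**Proposition 6.** *For admissible functions, the data (3.4) satisfy ($\mathcal P0$)–($\mathcal P2$), where $\nu$ is any Hölder constant of $\nabla H$ and $M=1+\eta$. Assertion 2 of Theorem 5 holds. If $x_0=(u_0,t_0,v_0)\in\Omega$, and $q_1,\dots,q_N$ are the $u$–components of the first $N$ queries of a strategy, then*
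$$\varepsilon_N\ge\min\{|v_0|,\ \eta h(q_1),\dots,\eta h(q_N)\}.\tag{3.5}$$

*Proof.* Conditions ($\mathcal P0$) and ($\mathcal P1$) follow directly from the definitions.

Let $A\in\partial^\circ F(x^\star)$, and let $(a,b)$ be the corresponding element of $\partial^\circ\varphi(0,0)$. The relation $y\in A(x-x^\star)+H(x)+G(x)$ means that
$$t\ge h_1(u)-y_1,\qquad t\ge h_2(u)-y_2,\qquad at+bv=y_3.$$
Replace $y$ by $y+\xi$ and put $\tau=\|(\xi_1,\xi_2)\|$. The relation is restored by keeping $u$, adding $\tau$ to $t$, and adding $(\xi_3-a\tau)/b$ to $v$. By (3.3), this moves $x$ by at most $\|(\tau,\xi_3)\|+\eta\tau\le(1+\eta)\|\xi\|$. This proves ($\mathcal P2$).

The two nodes have the same $u$–component. In view of (3.3), method (1.3) therefore reads
$$t_{k+1}\ge h_i(u_k)+\langle\nabla h_i(w(u_k)),\,u_{k+1}-u_k\rangle\qquad(i=1,2),\tag{3.6}$$
$$a_kt_{k+1}+b_kv_{k+1}=0,\qquad(a_k,b_k)\in\partial^\circ\varphi(t_k,v_k).\tag{3.7}$$

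To prove assertion 2, take $u_1=u^\star$, take the least $t_1$ allowed by (3.6), and determine $v_1$ from (3.7). Both $h_i$ and $\nabla h_i$ vanish at $u^\star$, and $\|w(u_0)-u^\star\|\le\|u_0-u^\star\|$. Hence
$$|t_1|\le2\nu\|u_0-u^\star\|^{1+\gamma},\qquad|v_1|\le\eta|t_1|.$$
Since $u_1=u^\star$, the choice $x_k=x^\star$ for $k\ge2$ satisfies (3.6) and (3.7).

To prove (3.5), we may assume that all the numbers $h(q_i)$ are positive. Consider a Newton sequence made of queried points, and suppose that $x_k\in\Omega$. By (A1), one of the two gradients in (3.6) is zero. So, whatever $u_{k+1}$ is,
$$t_{k+1}\ge h(u_k)>0.$$
Since $x_k\in\Omega$, we have $(a_k,b_k)=(\pm\eta,1)$, and (3.7) gives $|v_{k+1}|=\eta t_{k+1}$. Thus $x_{k+1}\in\Omega$. Every solution has $v=0$, so
$$\operatorname{dist}(x_{k+1},\mathcal S)\ge|v_{k+1}|\ge\eta h(u_k).$$
Induction on $k$ gives (3.5). □

*Proof of Theorem 5.* We construct admissible functions for which $h$ is not too small at any query.

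*Step 1: the form of $h_1$ and $h_2$.* Let $(\rho_j)_{j\ge1}$ be positive and decreasing, with $\sum\rho_j^\gamma<\infty$. Let $\psi_j:\mathbb R^m\to[0,1]$ be $C^2$ functions such that
$$\|\nabla\psi_j\|\le\frac{C_0}{\rho_j},\qquad\|\nabla^2\psi_j\|\le\frac{C_0}{\rho_j^2},\qquad\text{the sets }\{\nabla\psi_j\ne0\}\text{ are pairwise disjoint.}\tag{3.8}$$
The constant $C_0$ will depend only on $n$. Put
$$h_1=\sum_{j\text{ odd}}\rho_j^{1+\gamma}\psi_j,\qquad h_2=\sum_{j\text{ even}}\rho_j^{1+\gamma}\psi_j.\tag{3.9}$$
These series and the series of their gradients converge uniformly. The gradient of each term has $\gamma$–Hölder constant at most $2C_0$, and at most two terms contribute to $\nabla h_i(u)-\nabla h_i(u')$. Hence (A1) holds, and we may take $\nu=8C_0$. Moreover,
$$\psi_l(u)=1\ \text{ for all }l\ge j\quad\Longrightarrow\quad h(u)\ge\rho_{j+1}^{1+\gamma}.\tag{3.10}$$

Enumerate the rational points of $\Omega$, start the strategy from each of them, and interleave the runs as in Remark 4. Let $q_1,q_2,\dots$ now denote the $u$–components of the interleaved queries. We build the functions while answering these queries.

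*Step 2: the case $\alpha=1$.* Take $w(u)=u$, $\rho_j=(2^jj^2)^{-1/m}$ and $W_0=\emptyset$. Suppose that $\psi_1,\dots,\psi_{j-1}$ and a compact set $W_{j-1}$ have been defined. Answer the queries numbered $2^{j-1},\dots,2^j-1$ according to (3.9), with every $\psi_l$, $l\ge j$, replaced by the constant $1$. Let $P_j$ be the set of their $u$–components, and put
$$W_j=(W_{j-1}\cup P_j)+\mathbb B_{\rho_j}(0).$$
Let $\psi_j$ be the convolution of the indicator function of $(W_{j-1}\cup P_j)+\mathbb B_{\rho_j/2}(0)$ with a standard mollifier of radius $\rho_j/4$.

Then $\psi_j=1$ near $W_{j-1}\cup P_j$, and $\psi_j$ is supported in $W_j$. Its gradient vanishes outside $W_j\setminus W_{j-1}$, so (3.8) holds. For $l>j$ we have $\psi_l=1$ on $W_j$. Hence all the functions $\psi_l$, $l\ge j$, equal $1$ on a common neighborhood of $P_j$. The answers given are therefore the true answers for the final functions (3.9).

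It remains to find $u^\star$. Since $\rho_{j+1}\le2^{-1/m}\rho_j$, there is $C_1$ with $\sum_{l\ge j}\rho_l\le C_1\rho_j$ for all $j$. Consequently
$$\bigcup_jW_j\subseteq\bigcup_j\big(P_j+\mathbb B_{C_1\rho_j}(0)\big).$$
The volume of this set is at most a constant times $\sum2^j\rho_j^m=\sum j^{-2}<\infty$. Choose $u^\star$ outside it. All the $\psi_j$ vanish at $u^\star$, so (A2) holds.

The $u$–components of the first $N$ queries of the $l$th run lie in $P_1\cup\dots\cup P_j$, where $j=l+\lceil\log_2N\rceil$. By (3.5) and (3.10), this run has
$$\varepsilon_N\ge\min\Big\{|v_0|,\ \eta\,\big(2^{j+1}(j+1)^2\big)^{-(1+\gamma)/m}\Big\}.$$
This is the first estimate in (3.1).

*Step 3: the case $\alpha<1$.* Fix a semialgebraic $C^2$ function $\chi:\mathbb R^m\to[0,1]$ that equals $1$ on $\mathbb B_{1/2}(0)$ and $0$ outside $\mathbb B_1(0)$. Fix a unit vector $\mathbf e$, and choose $\theta\in(0,1/6]$ with $2\theta\sup\|\nabla\chi\|\le\alpha$. Put $\rho_j=\theta^j$ and $c_0=0$.

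When the $j$th query is made, choose the sign in
$$c_j=c_{j-1}\pm2\theta^j\,\mathbf e$$
so that $q_j\notin B_j:=\mathbb B_{\theta^j}(c_j)$. This is possible because the two candidate balls are disjoint. Define
$$\chi_j(u)=\chi\Big(\frac{u-c_j}{\theta^j}\Big),\qquad\psi_j=1-\chi_j,\qquad w=\sum_{j\ge0}(c_{j+1}-c_j)\,\chi_j.$$

Since $3\theta\le1/2$, we have $B_{j+1}\subseteq\mathbb B_{\theta^j/2}(c_j)$. So the sets $\{\nabla\chi_j\ne0\}$ are disjoint, and (3.8) holds. For the same reason, each partial sum of $w$ has derivative of norm at most $\alpha$, so $w$ is $\alpha$–Lipschitz. At $u^\star=\lim c_j$ all the $\chi_j$ equal $1$, which gives (A2).

All the functions $\chi_l$, $l\ge j$, vanish on a common neighborhood of $q_j$. The answer to the $j$th query thus depends only on $c_0,\dots,c_j$, and the construction is consistent. By (3.10), $h(q_j)\ge\theta^{2(j+1)}$. For the $l$th run, (3.5) and Remark 4 give
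$$\varepsilon_N\ge\min\{|v_0|,\ \eta\,\theta^{\,2^{l+1}N}\}.$$
This is the second estimate in (3.1). □

If the problem may depend on $N$, the logarithm disappears. All the data can then be semialgebraic, and the strategy may be drawn at random.

**Proposition 7.** *Let $n\ge3$ and $\alpha=1$, and let $F$, $G$, $\Omega$ be as above. Fix $x_0\in\Omega$ and $R>0$. There is $c>0$ with the following property. For every $N$ and every randomized strategy, there are semialgebraic admissible functions, with $\|u^\star-u_0\|\le R$ and with $\nu$ depending only on $n$, for which*
$$\varepsilon_N\ge c\,N^{-\frac{1+\gamma}{n-2}}$$
*with probability at least $1/2$.*

*Proof.* Place $2N$ disjoint closed balls of radius $\rho=c_mRN^{-1/m}$ in $\mathbb B_R(u_0)$, where $c_m>0$ depends only on $m$. Let $u^\star$ be the center of one of them, chosen uniformly at random. Take $w(u)=u$ and
$$h_i(u)=\rho^{1+\gamma}\Big(1-\chi\big(i\,(u-u^\star)/\rho\big)\Big),\qquad i=1,2.$$
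These functions are admissible, with Hölder constants independent of $\rho$.

Fix the random choices of the strategy, and answer as if $h_1=h_2\equiv\rho^{1+\gamma}$. The $u$–components of the first $N$ queries meet at most $N$ of the balls. So with probability at least $1/2$ they miss the chosen ball. In that event the answers are true, and (3.5) gives $\varepsilon_N\ge\min\{|v_0|,\eta\rho^{1+\gamma}\}$. By averaging, some fixed center has the required property. □

**Remark 8.** For $\alpha=1$ our examples have $D(x)=\nabla H(x)$. The lower bounds therefore also apply to the semismooth Josephy–Newton method for $F+H$. The proofs are unchanged if a query returns the whole germ of $H$.

More smoothness does not restore even linear convergence. Replacing the weights $\rho_j^{1+\gamma}$ by $2^{-j^2}$ in Step 2 gives $H\in C^\infty$ and $\varepsilon_N\ge\exp(-C\log^2N)$.

## 4. Matching upper bounds

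We now show that the rates in Theorem 5 are the right ones.

**Theorem 9.** *Let $F$ be locally Lipschitz and subanalytic, and let $G$ have closed graph. There is a strategy, depending only on $F$ and $G$, with the following property. Whenever $H$, $g_1$, $g_2$ and a solution $x^\star$ satisfy ($\mathcal P0$)–($\mathcal P2$), there are a neighborhood $U$ of $x^\star$ and constants $C,c>0$ such that, for all $x_0\in U$ and $N\ge1$:*

1. *$\varepsilon_N\le C\,N^{-(1+\gamma)/(n-2)}$ if $n\ge3$;*
2. *$\varepsilon_N\le C\,e^{-c\sqrt N}$ if $n\le2$;*
3. *$\varepsilon_N\le C\,e^{-cN}$ if $\alpha<1$.*

The proof uses two lemmas. The first collects standard consequences of ($\mathcal P2$).

**Lemma 10.** *Assume ($\mathcal P0$)–($\mathcal P2$). There are $\kappa,r>0$ with the following property. Let $p\in\mathbb B_r(x^\star)$ and $A\in\partial^\circ F(p)$, and let $P$ be one of the maps*
$$F+H,\qquad F+H(p)+D(p)(\cdot-p),\qquad F(p)+H(p)+(A+D(p))(\cdot-p).$$
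*If $x\in\mathbb B_r(x^\star)$, $y\in P(x)+G(x)$ and $\|y\|\le r$, then $0\in P(z)+G(z)$ for some $z$ with $\|z-x\|\le\kappa\|y\|$.*

*Proof.* We use Mordukhovich's criterion [17, Theorems 9.40 and 9.43]. For a map $Q$ with locally closed graph, it says that $Q^{-1}$ is pseudo–Lipschitz around $(0,x^\star)$ if and only if $0\in D^*Q(x^\star|0)(\xi)$ implies $\xi=0$. Here $D^*$ is the limiting coderivative.

Let $0\in D^*\Phi(x^\star|0)(\xi)$. Since $F$ is Lipschitz, the coderivative of $\Phi$ is contained in the sum of those of $F$ and $H+G$ [17, Theorem 10.41]. Also, $D^*F(x^\star)(\xi)\subseteq\{A^T\xi:A\in\partial^\circ F(x^\star)\}$ [17, Theorem 9.62]. So for some $A\in\partial^\circ F(x^\star)$,
$$0\in A^T\xi+D^*(H+G)(x^\star|-F(x^\star))(\xi).$$
The right side is the coderivative of $A(\cdot-x^\star)+H+G$ applied to $\xi$, and ($\mathcal P2$) gives $\xi=0$. Thus $\Phi^{-1}$ is pseudo–Lipschitz around $(0,x^\star)$.

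For the first two maps, apply Lemma 2 with $Q=\Phi$ and $q=P-F-H$. The Lipschitz constant of $q$ on $\mathbb B_R(x^\star)$ and the value $q(x^\star)$ are as small as we wish when $R$ is small and $p$ is near $x^\star$.

For the third map, cover $\partial^\circ F(x^\star)$ by finitely many open balls of radius $1/(4M)$ with centers $A_i\in\partial^\circ F(x^\star)$. For $p$ near $x^\star$, the matrix $A$ lies in one of them. Apply Lemma 2 with $\mu=1/(2M)$ and
$$Q=F(x^\star)+A_i(\cdot-x^\star)+H+G,\qquad q=P-F(x^\star)-A_i(\cdot-x^\star)-H.\qquad\square$$

The second lemma describes the local structure of $F$.

**Lemma 11.** *There is a countable family of triples $(V,\Sigma,\Delta)$, depending only on $F$, in which $V\subseteq\mathcal D$ is open, $\Sigma\subseteq V$, and $\Delta$ is a selection of $\partial^\circ F$ on $V$. For every $x^\star\in\mathcal D$, some triple has $x^\star\in\Sigma$ and satisfies*
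$$F(z)-F(x)-\Delta(x)(z-x)=o(\|z-x\|)\qquad(x,z\to x^\star)\tag{4.1}$$
*in one of the following senses.*

- **(I)** *$\Sigma$ is a $C^1$ manifold of dimension at most $n-2$, and (4.1) holds for $x\in V$ and $z\in\Sigma$.*
- **(II)** *Relation (4.1) holds for $x,z\in\Sigma$, and also for $x,z\in V\setminus\Sigma$.*

*Proof.* The set $\mathcal D$ is a countable union of open balls with closures in $\mathcal D$, so it suffices to treat one such ball $B$.

Let $\mathcal R\subseteq B$ be the dense open set given by (S1), and let $J$ be the closure of the graph of the bounded map $\nabla F|_{\mathcal R}$. Let $Y$ be the set of $x\in B$ whose fiber $J_x$ is infinite. The part of $J$ over $Y$ lies in $J\setminus\operatorname{gph}\nabla F|_{\mathcal R}$, which has dimension at most $n-1$. By (S2), $\dim Y\le n-2$.

Apply (S3) to the graph of $F|_B$, compatibly with its parts over $\mathcal R$ and over $Y$. Since $F$ is Lipschitz, the projection to $B$ embeds each stratum as a $C^1$ manifold. We call these images strata too. The open strata lie in $\mathcal R$, and their union $\mathcal R'$ is dense in $B$. Let $\Gamma$ be the stratum containing $x^\star$.

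*Suppose that $\dim\Gamma=n$.* Take $V=\Sigma=\Gamma$ and $\Delta=\nabla F$. Then (II) holds.

*Suppose that $\dim\Gamma\le n-2$.* Take $V=B$ and $\Sigma=\Gamma$. Let $\Delta(x)$ be any limit of $\nabla F(x_j)$ with $x_j\in\mathcal R'$ and $x_j\to x$. Over a point $x\in\mathcal R'$, the tangent space to the graph of $F$ is the graph of $\nabla F(x)$. Since $F$ is Lipschitz, condition (b) gives (4.1) for $x\in\mathcal R'$ and $z\in\Gamma$. The estimate passes to the limit $x_j\to x$, which proves (I).

*Suppose that $\dim\Gamma=n-1$.* Then $\Gamma\cap Y=\emptyset$, and only open strata accumulate at points of $\Gamma$. Cover $\Gamma$ by countably many open sets $V\subseteq\Gamma\cup\mathcal R'$, each with a $C^1$ diffeomorphism onto a ball that carries $\Gamma\cap V$ onto the equatorial disc.

Let $x\in\Gamma\cap V$. The cluster values of $\nabla F$ at $x$ from one side of $\Gamma$ form a decreasing intersection of compact connected sets. This intersection is a connected subset of the finite set $J_x$, so it is a single point. Hence $\nabla F$ extends continuously to $\Gamma\cap V$ from each side.

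Let $\Sigma$ be one side together with $\Gamma\cap V$. Let $\Delta$ be the continuous extension of $\nabla F$ on $\Sigma$, and let $\Delta=\nabla F$ on $V\setminus\Sigma$. Two points $x,z$ near $x^\star$ on the same side are joined within that side by the preimage of a segment, which has length $O(\|z-x\|)$. Integrating $\nabla F$ along this path gives (4.1), and points of $\Gamma$ are included by continuity. This proves (II). □

*Proof of Theorem 9.* For each triple of Lemma 11 and each open ball $U\subseteq V$ with rational center and radius, we describe three procedures. Each procedure queries $x_0$ and every iterate that it computes. If an instruction cannot be carried out, the procedure queries $x_0$ from then on.

The strategy interleaves these countably many procedures. By Remark 4, this multiplies the number of queries of each by a constant. It is therefore enough to prove each estimate for one procedure. We take the triple that belongs to $x^\star$, and a ball $U\ni x^\star$ of sufficiently small diameter $\delta$.

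*Step 1: steering toward a point.* For $x$ near $x^\star$, put
$$L_x=F(x)+H(x)+(\Delta(x)+D(x))(\cdot-x),\qquad E_x=F+H-L_x,$$
and let $T(x)=(L_x+G)^{-1}(0)$. This is a closed set of possible successors of $x$ in (1.3). A *step from $x$ toward $z$* selects a point $x^+\in T(x)$ nearest to $z$.

We have $\Phi=E_x+L_x+G$. For $x,z$ near $x^\star$ and small $\operatorname{res}(z)$, Lemma 10 therefore gives
$$\operatorname{dist}(z,T(x))\le\kappa\big(\operatorname{res}(z)+\|E_x(z)\|\big),\qquad\operatorname{dist}(z,\mathcal S)\le\kappa\operatorname{res}(z).\tag{4.2}$$
The same identity gives
$$\operatorname{res}(x^+)\le\|E_x(x^+)\|\qquad\text{for }x^+\in T(x)\cap\mathcal D.\tag{4.3}$$

Near $x^\star$, the maps $E_x$ have a common Lipschitz constant $\ell$, and $E_x(x)=0$. Put $\Lambda=\kappa(3+2\kappa\ell)$ and $\lambda=1/(2\Lambda)$, so that $\lambda\kappa\le1/2$. Call a pair $(x,z)$ *matched* if it is of the kind for which Lemma 11 asserts (4.1). On a sufficiently small ball about $x^\star$,
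$$\begin{aligned}\|H(z)-H(x)-D(x)(z-x)\|&\le\lambda\|z-x\|&&\text{for all pairs},\\ \|E_x(z)\|&\le\lambda\|z-x\|&&\text{for matched pairs}.\end{aligned}\tag{4.4}$$

Let $(x,z)$ be matched, let $x^+$ be a step from $x$ toward $z$, and put $s=\operatorname{res}(z)+\lambda\|x-z\|$. By (4.2)–(4.4), $\|x^+-z\|\le\kappa s$ and $\operatorname{res}(x^+)\le(1+\kappa\ell)s$. Hence
$$\|x^+-z\|+2\kappa\operatorname{res}(x^+)\le\Lambda\operatorname{res}(z)+\tfrac12\|x-z\|.\tag{4.5}$$

The estimates below show inductively that all points stay within $O(\delta)$ of $x^\star$, and that every residual to which Lemma 10 is applied is $O(\delta)$. The constants in these bounds do not depend on $U$, on $x_0$ or on the round. For small $\delta$, this justifies each use of Lemma 10 and of (4.2)–(4.5).

*Step 2: alternative (I).* The first procedure works in rounds $j=1,2,3,\dots$. In round $j$, put $\rho=2^{-j}\delta$ and choose a smallest $\rho$–net of $\Sigma\cap U$. For small $\delta$, this set lies in a compact piece of the manifold $\Sigma$, so the net has $O(2^{j(n-2)})$ points.

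At each net point $p$, query $H$ at $p$ and at $p+\rho\,\mathbf e_i$, $i=1,\dots,n$, where the $\mathbf e_i$ are the coordinate vectors. By ($\mathcal P1$), the affine interpolant of these values differs from $H$ by at most $(1+\sqrt n)\nu\rho^{1+\gamma}$ on $\mathbb B_\rho(p)$. We obtain a function $\widetilde H$ on $\Sigma\cap U$ with $\|\widetilde H-H\|=O(\rho^{1+\gamma})$.

Choose $z\in\Sigma\cap U$ that minimizes $\operatorname{dist}(0,F(z)+\widetilde H(z)+G(z))$ to within $\rho^2$. Since $x^\star\in\Sigma\cap U$ is a solution,
$$\operatorname{res}(z)=O(\rho^{1+\gamma}).$$
Starting from $x_0$, make $2j$ steps toward $z$. Every pair $(x_k,z)$ is matched, so (4.5) gives
$$\|x_k-z\|\le2\Lambda\operatorname{res}(z)+2^{-k}\delta,\qquad\operatorname{res}(x_{2j})=O(2^{-j(1+\gamma)}).$$
By (4.2), $\operatorname{dist}(x_{2j},\mathcal S)=O(2^{-j(1+\gamma)})$.

The first $j$ rounds use $O(2^{j(n-2)})$ queries if $n\ge3$, and $O(j^2)$ queries if $n=2$. This proves assertions 1 and 2 under alternative (I), which does not occur for $n=1$.

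*Step 3: alternative (II).* The second procedure first takes a shortest step $x_1\in T(x_0)$. By (4.2) with $z=x^\star$, the set $T(x_0)$ has a point within $\kappa\ell\delta$ of $x^\star$. Hence $\|x_1-x_0\|=O(\delta)$, and (4.3) gives $\operatorname{res}(x_1)=O(\delta)$. The procedure then works in rounds $j=1,2,4,8,\dots$.

Round $j$ begins by computing a target. Put $z_0=x_1$, and let $z_{i+1}$ be a solution, nearest to $z_i$, of
$$0\in F(z)+H(z_i)+D(z_i)(z-z_i)+G(z).$$
By Lemma 10 and (4.4),
$$\|z_{i+1}-z_i\|\le\kappa\operatorname{res}(z_i),\qquad\operatorname{res}(z_{i+1})\le\lambda\|z_{i+1}-z_i\|\le\tfrac12\operatorname{res}(z_i).$$
So the target $z=z_j$ satisfies $\|z-x_1\|=O(\delta)$ and $\operatorname{res}(z)=O(2^{-j}\delta)$. The points $z_i$ are only auxiliary and need not form a Newton sequence.

Now make $j^2$ steps, starting from $x_1$. Call $x_k$ *good* if it lies in the same one of the sets $\Sigma$, $V\setminus\Sigma$ as $z$, and *bad* otherwise. From a good iterate, step toward $z$. From a bad iterate, take a shortest step.

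If $x_k$ is bad, (4.2) gives $\|x_{k+1}-x_k\|\le\kappa\operatorname{res}(x_k)$. If $x_{k+1}$ is also bad, then $(x_k,x_{k+1})$ is matched, and (4.3) and (4.4) give
$$\operatorname{res}(x_{k+1})\le\tfrac12\operatorname{res}(x_k).\tag{4.6}$$
So the steps taken from a run of consecutive bad iterates beginning at $x_a$ have total length at most $2\kappa\operatorname{res}(x_a)$.

Let $d_i$ be the distance from the $i$th good iterate to $z$. The last observation gives $d_1=O(\delta)$. Combined with (4.5), it also shows that the iterates after the $i$th good one, up to and including the next good one, lie within $\Lambda\operatorname{res}(z)+d_i/2$ of $z$. Therefore
$$d_i\le2\Lambda\operatorname{res}(z)+2^{1-i}d_1.\tag{4.7}$$
Each maximal run of bad iterates begins at $x_1$ or just after a good iterate. In both cases it begins with residual $O(\delta)$, in the second case by (4.5).

Among $x_1,\dots,x_{j^2}$ there are either $j$ good iterates or $j$ consecutive bad ones. In the first case, the successor of the $j$th good iterate has residual $O(2^{-j})$, by (4.5) and (4.7). In the second case, the last of these bad iterates has residual $O(2^{-j})$, by (4.6).

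The rounds up to $j$ use $O(j^2)$ queries. By (4.2), $\varepsilon_N\le Ce^{-c\sqrt N}$. This proves assertions 1 and 2 under alternative (II).

*Step 4: the case $\alpha<1$.* The third procedure works in rounds $j=1,2,4,8,\dots$. It applies $g_1$ to $x_0$ a total of $j$ times, obtaining $z$ with $\|z-x^\star\|\le\alpha^j\delta$. It then makes $j$ steps from $x_0$ toward $z$.

By (2.1), $E_x(x^\star)=o(\|x-x^\star\|)$. So (4.2) gives $\operatorname{dist}(x^\star,T(x))\le\frac12\|x-x^\star\|$ near $x^\star$. Hence
$$\|x_{k+1}-x^\star\|\le2\|z-x^\star\|+\tfrac12\|x_k-x^\star\|,$$
and $\|x_j-x^\star\|\le(4\alpha^j+2^{-j})\delta$. The rounds up to $j$ use $O(j)$ queries, which proves assertion 3. □

**Remark 12.** The examples of Section 3 lie just outside the range of the known smallness conditions. Let $d$ be the diameter of $\partial^\circ F(x^\star)$. Condition ($\mathcal P3$) gives $d=0$, and the condition $2MK<1$ of [4] gives $Md<1$.

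By Lemma 2, the constant in the first estimate of (4.2) can be taken arbitrarily close to $M$. The constant $\ell$ can be taken arbitrarily close to $d$. So if $Md<1$, successive shortest steps shrink geometrically, as in the Kantorovich–type results of [8].

For the data (3.4) we have $Md\le(1+\eta)(1+2\eta)$. Thus the polynomial lower bound occurs with $Md$ below any prescribed number greater than $1$.

**Remark 13.** The lower bounds concern exact, full steps of method (1.3) near a nonisolated solution. They do not apply to damped, inexact or bundle–type methods, and the inclusion defined by (3.4) is easy to solve by other means. Theorem 9 counts only queries. Its purpose is to show that the exponent in Theorem 5 is exact, and we do not propose its strategy as a practical algorithm.

## Conclusion

Condition ($\mathcal P3$) can be removed from existence theorems for Newton sequences, but no rule for choosing the iterates can then guarantee superlinear convergence when $n\ge3$. Under ($\mathcal P0$)–($\mathcal P2$) with $0<\alpha<1$, the best rate that a deterministic strategy can guarantee is geometric. With $\alpha\ge1$ it is $N^{-(1+\gamma)/(n-2)}$, up to a power of $\log N$.
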